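# HOW FAR THE STEPSIZES OF A THREE-OPERATOR SPLITTING ALGORITHM CAN VARY WITHOUT COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi's dual splitting algorithm finds a zero of a sum $A+B+C$ of maximal monotone operators on a Hilbert space $H$ when $A^{-1}$ is cocoercive, and its stepsizes may vary freely in an interval. We study how much of this freedom survives without cocoercivity. If $\dim H\ge4$, $A^{-1}:H\to H$ is locally Lipschitz and $A$ is not strictly monotone, then any two distinct stepsizes can be arranged periodically so that the algorithm cycles for some $B$ and $C$. For piecewise affine $A^{-1}$ in finite dimension at least four, cocoercivity is necessary and sufficient for a free choice of stepsizes in some interval. We also consider bounded linear $A^{-1}$ under a numerical range condition that admits saddle-point operators. Weak convergence holds when the stepsizes stay in a suitable interval and are the sum of a sequence with $\ell^2$ increments and an $\ell^4$ sequence. In infinite dimension, for every such $A$ that is not strictly monotone, neither exponent can be increased.

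**Key Words and Phrases:** Maximal monotone operators, splitting algorithms, cocoercivity, variable stepsizes, numerical range, counterexamples.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 47A12, 65K10.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space. We follow [4] for the theory of monotone operators and write $J^M_\gamma=(I+\gamma M)^{-1}$. A map $F:H\to H$ is $\tau$-cocoercive, where $\tau>0$, if
$$\forall s,s'\in H\quad \langle Fs-Fs',s-s'\rangle\ge\tau\|Fs-Fs'\|^2 .$$
An operator $A$ is strictly monotone if $\langle x-x',s-s'\rangle>0$ whenever $s\in Ax$, $s'\in Ax'$ and $x\ne x'$. A set-valued operator is called linear if its graph is a linear subspace.

Let $A,B,C$ be maximal monotone, with $A^{-1}$ single-valued and everywhere defined. The problem
$$\text{find } x^*\in H\text{ with }0\in(A+B+C)(x^*)\tag{1.1}$$
has the following dual, in the sense of Attouch and Théra [3]:
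$$\text{find }(\xi^*,\eta^*)\text{ with }A^{-1}(-\xi^*-\eta^*)\in B^{-1}(\xi^*)\cap C^{-1}(\eta^*).\tag{1.2}$$
The solutions of (1.1) are exactly the points $A^{-1}(-\xi^*-\eta^*)$ obtained from (1.2). Moudafi [11] proposed the iteration
$$v_k=A^{-1}(-\xi_k-\eta_k),\qquad
\begin{cases}\xi_{k+1}=J^{B^{-1}}_{\gamma_k}(\xi_k+\gamma_kv_k);\\ \eta_{k+1}=J^{C^{-1}}_{\gamma_k}(\eta_k+\gamma_kv_k).\end{cases}\tag{1.3}$$
Suppose that (1.1) is solvable and $A^{-1}$ is $\tau$-cocoercive. Then, for $\varepsilon>0$ and *every* sequence $(\gamma_k)$ in $[\varepsilon,\tau-\varepsilon]$, the dual iterates converge weakly and $(v_k)$ converges in norm to the solution [11, Theorem 2.2].

We have corrected the range in this statement. The parameter in [11] is $\alpha_k=1/\gamma_k$. The condition printed there is $\alpha_k<1/\tau$, but its estimate (2.1) requires the reverse inequality. So does the example $A=\tau I$, $B^{-1}=C^{-1}=0$, in which $v_{k+1}=(1-2\gamma_k/\tau)v_k$.

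Iteration (1.3) is a forward-backward method, for which variable stepsizes under cocoercivity go back at least to Tseng [12]. The recent variable stepsize schemes of [2] also assume cocoercivity. In its absence one usually modifies the iteration [10, 13], assumes strong monotonicity [5], or recovers cocoercivity by a shift [7]. We keep (1.3) unchanged, put no restriction on $B$ and $C$, and ask how far the hypothesis on $A$ can be weakened.

For a bounded linear $F=A^{-1}$, a natural weaker hypothesis is that, for some $\nu>0$,
$$\forall s\in H_{\mathbb C}\quad \nu|\langle Fs,s\rangle|^2\le\|s\|^2\operatorname{Re}\langle Fs,s\rangle,\tag{1.4}$$
where $H_{\mathbb C}$ is the complexification of $H$. By the Cauchy–Schwarz inequality, $\tau$-cocoercivity implies (1.4) with $\nu=\tau$.

Condition (1.4) also holds for the Stokes-type operators
$$A(u,p)=(Qu+D^*p,\,-Du),$$
where $Q$ is bounded and coercive and $D\neq0$ is bounded and onto. Indeed, such an $A$ has a bounded inverse. For $s=A(u,p)$, the number $\langle Fs,s\rangle$ has real part at least a positive multiple of $\|u\|^2$, and modulus at most a multiple of $\|u\|\|s\|$. These operators are not strictly monotone, as one sees by taking $u=0$.

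Under (1.4), convergence for a constant stepsize $\gamma<\nu$ is a short consequence of a theorem of Ando, in the spirit of the circle criterion of control theory. We claim no novelty for that case. Our results concern variable stepsizes.

- Two stepsizes, however small and however close, can destroy convergence if $\dim H\ge4$, $A^{-1}$ is locally Lipschitz and $A$ is not strictly monotone (Theorem 3.3). For piecewise affine $A^{-1}$ and $4\le\dim H<\infty$, we obtain a converse of Moudafi's theorem (Corollary 3.4).
- For linear $A^{-1}$ satisfying (1.4), weak convergence holds if $\gamma_k\in[\varepsilon,\nu-\varepsilon]$ and
$$\gamma_k=\gamma_k'+\gamma_k'',\qquad\sum_k|\gamma'_{k+1}-\gamma'_k|^2<\infty,\qquad\sum_k|\gamma''_k|^4<\infty\tag{1.5}$$
(Theorem 2.2). The usual variable metric argument, as in [6], would require summable increments here.
- For each such $A$ that is not strictly monotone, the exponents $2$ and $4$ are both optimal when $\dim H=\infty$ (Theorem 3.5).

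Two facts will be used.

**Fact 1.** On $H\times H$, put $\mathbf M=B^{-1}\times C^{-1}$ and $\mathbf F(\xi,\eta)=-(v,v)$, where $v=A^{-1}(-\xi-\eta)$. Then (1.2) reads $0\in(\mathbf F+\mathbf M)z^*$. With $z_k=(\xi_k,\eta_k)$ and $u_k=(z_{k+1}-z_k)/\gamma_k$, iteration (1.3) reads
$$-u_k-\mathbf Fz_k\in\mathbf Mz_{k+1}.\tag{1.6}$$

**Fact 2** (Ando [1]). Let $T$ be a bounded operator on a complex Hilbert space with $|\langle Tw,w\rangle|\le\|w\|^2$ for all $w$. Then $T=(I+Z)^{1/2}T_0(I-Z)^{1/2}$ for a self-adjoint contraction $Z$ and a contraction $T_0$. In particular,
$$2|\langle Tw,w'\rangle|\le\langle(I-Z)w,w\rangle+\langle(I+Z)w',w'\rangle .$$

Below, $c$ and $K$ denote positive constants that may change from line to line.

## 2. Main convergence result

In this section $F=A^{-1}$ is bounded, linear and satisfies (1.4). Then $[w]=\langle\mathbf Fw,w\rangle^{1/2}$ is a seminorm on $H\times H$. We start with a one-step estimate, in a norm that depends on the stepsize.

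**Proposition 2.1.** *There is a symmetric bilinear form $q$ on $H\times H$ such that $q(w):=q(w,w)$ satisfies $|q(w)|\le\|w\|^2$,*
$$|q(w,w')|\le\sqrt{\nu/2}\,\big([w]\|w'\|+\|w\|[w']\big),\tag{2.1}$$
*and the following holds. Let $0<\theta<1$ and $\|w\|_\theta^2=\|w\|^2-\theta q(w)$. If $\langle w-w'-\theta\nu\mathbf Fw,w'\rangle\ge0$, then*
$$\|w'\|_\theta^2\le\|w\|_\theta^2-\frac{\min(\theta,1-\theta)}5\big(\|w'-w\|^2+\nu[w]^2+\nu[w']^2\big).\tag{2.2}$$

*Proof.* Let $z=(\xi,\eta)$ be a complex unit vector and $s=\xi+\eta$. Then $\|s\|^2\le2$, so $\lambda=\langle\mathbf Fz,z\rangle=\langle Fs,s\rangle$ satisfies $\nu|\lambda|^2\le2\operatorname{Re}\lambda$. This means $|1-\nu\lambda|\le1$. Apply Fact 2 to $I-\nu\mathbf F$ and set $q(w,w')=\operatorname{Re}\langle Zw,w'\rangle$. On real vectors, the quadratic form
$$\Gamma(w,w')=\|w'-w\|^2+q(w')-q(w)+2\nu\langle\mathbf Fw,w'\rangle$$
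is then nonnegative.

For every real $h$ we have
$$0\le\Gamma((1-h)w,(1+h)w)\le4h^2\|w\|^2+4hq(w)+2\nu[w]^2 .$$
Hence $|q(w)|\le\sqrt{2\nu}\,[w]\|w\|\le\sqrt{\nu/2}\,(t[w]^2+\|w\|^2/t)$ for all $t>0$. Polarization gives
$$q(w,w')^2\le\tfrac\nu2\big(t[w]^2+\|w\|^2/t\big)\big(t[w']^2+\|w'\|^2/t\big),$$
and taking the infimum over $t$ yields (2.1).

Put $d=w'-w$. The hypothesis of (2.2) says that $\|w'\|^2\le\|w\|^2-\|d\|^2-2\theta\nu\langle\mathbf Fw,w'\rangle$, that is,
$$\|w'\|_\theta^2\le\|w\|_\theta^2-(1-\theta)\|d\|^2-\theta\,\Gamma(w,w').$$
Since $\sqrt\Gamma$ is a seminorm,
$$2\nu[w]^2=\Gamma(w,w)\le2\Gamma(w,w')+2\Gamma(0,d)\le2\Gamma(w,w')+4\|d\|^2.$$
The same bound holds for $2\nu[w']^2$, using $\Gamma(d,0)$. So the bracket in (2.2) is at most $5(\|d\|^2+\Gamma(w,w'))$, and (2.2) follows. ∎

The exponent $4$ comes from applying this estimate both to the errors and to the velocities, and adding the two norms rather than their squares.

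**Theorem 2.2.** *Let $A^{-1}$ be bounded, linear and satisfy (1.4), and let (1.1) be solvable. Suppose that $\gamma_k\in[\varepsilon,\nu-\varepsilon]$ for some $\varepsilon>0$ and that (1.5) holds. Then $\sum_k\|z_{k+1}-z_k\|^2<\infty$, the sequence $(\xi_k,\eta_k)$ converges weakly to a solution of (1.2), and $(v_k)$ converges weakly to a solution of (1.1).*

*Proof.* Put $\theta_k=\gamma_k'/\nu$, $\epsilon_k=\gamma_k''/\nu$ and $\delta_k=\theta_{k+1}-\theta_k$. We only consider large $k$. Since $\epsilon_k\to0$, both $\theta_k$ and $\theta_k+\epsilon_k$ then lie in a compact subset of $]0,1[$. The corresponding norms are uniformly equivalent to $\|\cdot\|$.

Let $z^*$ solve (1.2) and put $w_k=z_k-z^*$. Use (1.6) and the monotonicity of $\mathbf M$, first at $z_{k+1},z^*$ and then at $z_{k+2},z_{k+1}$. This shows that both $p_k=w_k$ and $p_k=u_k$ satisfy
$$\langle p_k-p_{k+1}-\gamma_k\mathbf Fp_k,\,p_{k+1}\rangle\ge0 .$$
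Proposition 2.1 with $\theta=\theta_k+\epsilon_k$ gives $\|p_{k+1}\|\le K\|p_k\|$ and
$$\begin{aligned}\|p_{k+1}\|^2_{\theta_{k+1}}\le{}&\|p_k\|^2_{\theta_k}-c\big(\|p_{k+1}-p_k\|^2+[p_k]^2+[p_{k+1}]^2\big)\\&+\epsilon_k\big(q(p_{k+1})-q(p_k)\big)-\delta_kq(p_{k+1}).\end{aligned}\tag{2.3}$$

Set $W_k=\|w_k\|_{\theta_k}$ and $U_k=\|u_k\|_{\theta_k}$. For $p_k=u_k$, the bound $|q(p)|\le K[p]\|p\|$ and Young's inequality turn (2.3) into
$$U_{k+1}^2\le U_k^2-c[u_k]^2+K(\epsilon_k^2+\delta_k^2)U_k^2.\tag{2.4}$$
For $p_k=w_k$, we treat the last term of (2.3) in the same way. For the term before it, (2.1) gives
$$|q(w_{k+1})-q(w_k)|=\gamma_k|q(w_k+w_{k+1},u_k)|\le K\big([w_k]+[w_{k+1}]\big)U_k+KW_k[u_k].$$
After multiplication by $|\epsilon_k|\to0$, the first summand is absorbed by the negative terms of (2.3). Thus
$$W_{k+1}^2\le W_k^2-c\big(U_k^2+[w_k]^2\big)+K|\epsilon_k|W_k[u_k]+K\delta_k^2W_k^2.\tag{2.5}$$

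If $W_k=0$ or $U_k=0$, then $z_k$ solves (1.2) and the iteration is stationary from then on. Otherwise apply $t'\le t+(t'^2-t^2)/(2t)$ to (2.4) and (2.5). For $\Phi_k=W_k+U_k$ we get
$$\Phi_{k+1}\le(1+K\delta_k^2)\Phi_k-c\,\frac{U_k^2+[w_k]^2}{W_k}+\Big(K|\epsilon_k|[u_k]-c\,\frac{[u_k]^2}{U_k}+K\epsilon_k^2U_k\Big).$$
By Young's inequality the last bracket is at most $K\epsilon_k^2U_k$, which in turn is at most $\frac c2U_k^2/W_k+K\epsilon_k^4W_k$. Therefore
$$\Phi_{k+1}\le\big(1+K(\delta_k^2+\epsilon_k^4)\big)\Phi_k-\frac c2\,\frac{U_k^2+[w_k]^2}{W_k}.$$

By (1.5), $(\Phi_k)$ converges and $\sum_k(U_k^2+[w_k]^2)<\infty$. So $(W_k)$ converges, and $q(w_k)\to0$ by (2.1). It follows that $\|z_k-z^*\|$ converges, for every solution $z^*$.

By (1.6), $\gamma_k\mathbf Fu_k-u_k\in(\mathbf F+\mathbf M)z_{k+1}$, and the left side tends to $0$ in norm. Since $\mathbf F+\mathbf M$ is maximal monotone, every weak cluster point of $(z_k)$ solves (1.2). Opial's lemma gives the weak convergence of $(z_k)$. That of $(v_k)$ follows from the weak continuity of $F$. ∎

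## 3. Divergence results

The constructions use the presence of two backward operators. If $\xi_k$ and $\eta_k$ have opposite components in a subspace $R$, then $A^{-1}$ does not see these components, and we can store an oscillation in them.

Let $F$ be a bounded linear monotone operator such that
$$\langle Fe,e\rangle=0\quad\text{and}\quad Fe\ne0\quad\text{for some unit vector }e.\tag{3.1}$$
This says exactly that $F^{-1}$ is not strictly monotone. Since $F+F^*$ is positive semidefinite, $F^*e=-Fe$. Put
$$f=Fe/\|Fe\|,\qquad\kappa=2\|Fe\|,\qquad\sigma=2\langle Ff,f\rangle,\qquad\mu=\sigma+1 .$$
Let $R$ be a closed subspace of $\{e,f,Ff\}^\perp$ and let $V=\mathbb Rf\oplus\mathbb Re\oplus R$, with orthogonal projection $P_V$. In this section $z=xf+ye+r$ denotes a vector of $V$, and $\hat z=xf+ye-r$. We write $\Delta x_k=x_{k+1}-x_k$, and likewise for other sequences. Note that
$$Lz:=2P_VF(xf+ye)=(\sigma x+\kappa y)f-\kappa xe .$$

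**Lemma 3.1.** *Let $A^{-1}=F$ and let $N$ be a linear maximal monotone operator in $V$, single-valued on its domain. There are linear maximal monotone $B,C$ such that the orbit of (1.3) from $(z_0,\hat z_0)$ is $(z_k,\hat z_k)$, where*
$$\frac{\Delta z_k}{\gamma_k}+(\sigma x_k-\kappa\Delta y_k)f+\kappa(\Delta x_k)e+Nz_{k+1}=0.\tag{3.2}$$
*Moreover, $0$ solves (1.1). If $(\gamma_k)$ and $(v_k)$ are bounded, then $(y_k)$ is bounded and $\|z_k\|^2=O(k)$.*

*Proof.* The operator $Mz=Nz-\kappa yf+\kappa xe$ is maximal monotone in $V$, and (3.2) reads $\Delta z_k/\gamma_k+Lz_k+Mz_{k+1}=0$. For $z$ in its domain, define
$$B^{-1}z=Mz+V^\perp,\qquad C^{-1}\hat z=\widehat{Mz}+V^\perp,$$
with empty values elsewhere. These operators are linear and maximal monotone. If $(\xi_k,\eta_k)=(z_k,\hat z_k)$, then $P_Vv_k=-Lz_k$. Since $\widehat{Lz_k}=Lz_k$, both updates in (1.3) reduce to (3.2).

If $(v_k)$ is bounded, so are $(Lz_k)$, $(x_k)$ and $(y_k)$. The monotonicity of $M$ then gives
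$$\|z_{k+1}\|^2\le\|z_k\|^2-2\gamma_k\langle Lz_k,z_{k+1}\rangle\le\|z_k\|^2+K.\qquad∎$$

We first choose $N$ to generate slow rotations. Suppose that $E=\mathbb Re\oplus R$ is the orthogonal sum of finitely or countably many planes $E_i$, with orthonormal bases $(e_i,e_i')$ such that $e=\sum_i\beta_ie_i$ and all $\beta_i>0$. Given bounded numbers $\lambda_i\ge0$, define a skew operator on $E$ by $\Lambda e_i=\lambda_ie_i'$ and $\Lambda e_i'=-\lambda_ie_i$. Write $z=xf+Y$ with $Y\in E$, and take $Nz=\mu xf+\Lambda Y$. Then (3.2) becomes
$$\frac{\Delta Y_k}{\gamma_k}+\kappa(\Delta x_k)e+\Lambda Y_{k+1}=0,\qquad
\frac{\Delta x_k}{\gamma_k}+\sigma x_k+\mu x_{k+1}=\kappa\langle\Delta Y_k,e\rangle.\tag{3.3}$$
With $m_k=1/\gamma_k+\kappa^2\gamma_k$, the second equation may be replaced by
$$(m_k+\mu)x_{k+1}-(m_k-\sigma)x_k=-\kappa\gamma_k\langle\Lambda Y_{k+1},e\rangle.\tag{3.4}$$

Fix $j$ and $\lambda_1,\dots,\lambda_{j-1}>0$. Let $\lambda_j=\lambda$ and $\lambda_i=0$ for $i>j$. Denote by $Y^i$ the component of $Y$ in $E_i$, and put $X=(x,Y^1,\dots,Y^{j-1})$. By (3.3) and (3.4), the pair $(X,Y^j)$ obeys a closed finite-dimensional recursion. When $\lambda=0$, so does $X$ alone.

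The next lemma shows that alternating two stepsizes deforms the slow circles in $E_j$ into ellipses. Growth is then obtained by switching between the two families of curves, a classical device for switched systems [9].

**Lemma 3.2.** *Let $\mathcal I\subset\,]0,\infty[$ be a compact interval and $a\in\mathcal I$. Suppose that, for $\lambda=0$ and every $b\in\mathcal I$, the two steps $a,b$ act on $X$ with spectral radius less than one. Then there is $c>0$ with the following property. For $b\in\mathcal I$ and $0<\lambda\le c(b-a)^2$, some list of at most $1/(c\lambda)$ stepsizes from $\{a,b\}$ acts on $(X,Y^j)$ by a matrix $\Psi$ such that*
$$\|\Psi^nz\|\ge c\big(1+c(b-a)^2\big)^n\quad\text{whenever }n\ge0\text{ and }\|z-e_j\|\le c.\tag{3.5}$$
*Moreover, $\det(I+\Psi)<0$ for fixed $b\ne a$ and all small $\lambda>0$.*

*Proof.* All estimates below are uniform in $b\in\mathcal I$. Let $\Pi(\lambda,b)$ be the matrix of the two steps $a,b$. It depends smoothly on $(\lambda,b)$. The matrix $\Pi(0,b)$ fixes $E_j$ pointwise, and its remaining eigenvalues lie in a fixed compact subset of the open unit disc.

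By the Riesz integral formula [8, Chapter II], for small $\lambda$ the spectral projection $P(\lambda,b)$ for the two eigenvalues near $1$ is smooth, and
$$P(\lambda,b)=P_b+O(\lambda),\qquad\|\Pi(\lambda,b)^n(I-P(\lambda,b))\|\le K\rho^n.\tag{3.6}$$
Here $\rho<1$, and $P_b=P(0,b)$ has range $E_j$. The range of $P(\lambda,b)$ is an invariant plane on which $X$ is a linear function of $Y^j$, of norm $O(\lambda)$.

Start in this plane from a point with $Y^j=pe_j+p'e_j'$ of norm one. Each step changes $Y^j$ by $O(\lambda)$. Hence, after the two steps, $X$ returns to its initial value up to $O(\lambda^2)$. We now compute modulo $O(\lambda^2)$.

Let $d$ and $d_i$ be the increments of $x$ and of $Y^i$, $i<j$, in the first step. In the second step they are $-d$ and $-d_i$. Put $h=1/a+1/b$. Subtracting the first equation of (3.3) for step $b$ from that for step $a$ gives, for $i<j$,
$$(hI+\Lambda)d_i=-2\kappa\beta_id\,e_i,\qquad\text{so}\qquad\langle d_i,e\rangle=-\frac{2\kappa\beta_i^2h}{h^2+\lambda_i^2}\,d .$$
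The same subtraction in the second equation, with $\mu-\sigma=1$, gives
$$(h+1)d=\kappa\Big(2\sum_{i<j}\langle d_i,e\rangle-(a+b)\kappa d\sum_{i\ge j}\beta_i^2+(a-b)\lambda\beta_jp'\Big).$$
Thus $d=\kappa\beta_j(a-b)\lambda p'/\Omega_b$, where
$$\Omega_b=h+1+4\kappa^2\sum_{i<j}\frac{h\beta_i^2}{h^2+\lambda_i^2}+(a+b)\kappa^2\sum_{i\ge j}\beta_i^2 .$$

Over the two steps, $p$ changes by $(a+b)\lambda p'-\kappa\beta_j(a-b)d$, and $p'$ changes by $-(a+b)\lambda p$. So $\Pi(\lambda,b)$ acts on the invariant plane as $I+\lambda G_b+O(\lambda^2)$, with
$$G_b=\begin{pmatrix}0&a+b-\chi_b\\-(a+b)&0\end{pmatrix},\qquad\chi_b=\frac{\kappa^2\beta_j^2(a-b)^2}{\Omega_b}<a+b .$$
Define
$$\vartheta=\sqrt{\frac{a+b}{a+b-\chi_b}}\ge1+c(b-a)^2,\qquad t_b=\frac{\pi}{2\sqrt{(a+b)(a+b-\chi_b)}} .$$
Then $\exp(t_bG_b)$ maps $(p,p')$ to $(p'/\vartheta,-\vartheta p)$, while $\exp(t_aG_a)$ maps it to $(p',-p)$. By (3.6),
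$$\Pi(\lambda,b)^{\lceil t_b/\lambda\rceil}=\exp(t_bG_b)P_b+O(\lambda).$$

Our list consists of $\lceil t_b/\lambda\rceil$ pairs $(a,b)$ followed by $\lceil t_a/\lambda\rceil$ pairs $(a,a)$. As coordinates of an arbitrary state $z$, take the coordinates $(p,p')$ of $P_bz$ together with $X$. This change of coordinates and its inverse are uniformly bounded. In the new coordinates,
$$\Psi=\operatorname{diag}(-\vartheta,-1/\vartheta,0,\dots,0)+O(\lambda).$$

If $|p|\ge\max(|p'|,\|X\|)$, the first coordinate of $\Psi z$ has modulus at least $(\vartheta-K\lambda)|p|$. The other two components have norm at most $(1+K\lambda)|p|$. So when $2K\lambda\le\vartheta-1$, this cone is invariant, and $\Psi$ multiplies $|p|$ by at least $(1+\vartheta)/2$ on it. The cone contains a fixed ball around $e_j$ on which $|p|\ge1/2$. This proves (3.5).

Finally, $\det(I+\Psi)\to(1-\vartheta)(1-1/\vartheta)<0$ as $\lambda\to0$ with $b\neq a$ fixed. ∎

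We can now treat nonlinear operators.

**Theorem 3.3.** *Let $\dim H\ge4$ and let $A^{-1}:H\to H$ be monotone and locally Lipschitz. Suppose that*

*(i) $A$ is not strictly monotone, or*

*(ii) $A^{-1}$ has at some point a linear Gâteaux derivative satisfying (3.1).*

*Let $a\ne b$ be any positive numbers. There are maximal monotone $B,C$ for which (1.1) is solvable, a periodic sequence $(\gamma_k)$ in $\{a,b\}$, and a starting point, such that $(v_k)$ is periodic and not constant. If $A^{-1}$ is linear, one can instead make $(v_k)$ unbounded, with linear $B$ and $C$.*

*Proof. Step 1: linear operators.* Let $F$ satisfy (3.1). Since the dimension is at least four, we can take $\dim R=1$, $E=E_1$ and $j=1$. For $\lambda=0$, (3.4) multiplies $X=x$ by $(m_k-\sigma)/(m_k+\mu)\in\,]-1,1[$. So Lemma 3.2 applies to any $a$ and $b$. Fix a small $\lambda>0$ and repeat its list, of length $n$, periodically. By (3.5), $\|z_k\|$ grows exponentially along the multiples of $n$ when $z_0=e$. Lemma 3.1 then gives the last assertion.

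*Step 2: a cycle.* Keep these stepsizes and replace $N$ by $N+\zeta I$. As $\zeta\to\infty$, the matrix $\Psi$ tends to $0$, so $\det(I+\Psi)\to1$. This determinant is negative at $\zeta=0$, hence it vanishes for some $\zeta>0$. For that value, $M$ is $\zeta$-strongly monotone and (3.2) has a nonzero orbit with $z_{k+n}=-z_k$.

The sequence $(Lz_k)$ is not identically zero, for otherwise $\|z_{k+1}\|\le\|z_k\|/(1+\zeta\gamma_k)$ for all $k$. Since it changes sign after $n$ steps, it is not constant.

*Step 3: perturbation.* For $s^0\in H$ and $t>0$, put $x^*=A^{-1}s^0$ and
$$g_k=\frac{A^{-1}\big(s^0-t(z_k+\hat z_k)\big)-x^*}{t}.$$
Suppose that $s^0$ and $t$ can be chosen to make
$$\max_k\|P_Vg_k+Lz_k\|\quad\text{arbitrarily small.}\tag{3.7}$$
Consider the finite set consisting of $(0,0)$ and the pairs $(z_{k+1},\,g_k-\Delta z_k/\gamma_k)$. Its first components are fixed vectors of $V$. The projections on $V$ of its second components are arbitrarily close to the values of $M$ at these vectors. Since $M$ is strongly monotone, the set is monotone once the error in (3.7) is small enough. The same holds with $\hat z_k$ in place of $z_k$. For a small error, $(g_k)$ is also not constant.

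Apply the map $(z,w)\mapsto(tz-s^0/2,\ x^*+tw)$ to both sets. Extend the images to maximal monotone graphs, and call these $B^{-1}$ and $C^{-1}$. Then $(-s^0/2,-s^0/2)$ solves (1.2). Moreover,
$$(\xi_k,\eta_k)=(tz_k-s^0/2,\ t\hat z_k-s^0/2)$$
is an orbit of (1.3), with $v_k=x^*+tg_k$ periodic and not constant.

*Step 4: choice of $F$.* In case (ii), take the derivative as $F$. Then (3.7) follows on letting $t\to0$.

In case (i), there are a point $s$, a unit vector $e$ and $l>0$ such that $g=(A^{-1}(s+le)-A^{-1}s)/l$ is nonzero and orthogonal to $e$. Let $H_0$ be a four-dimensional subspace containing $e$ and $g$. The map $\varphi=P_{H_0}A^{-1}(s+\cdot)$ is monotone on $H_0$ and Lipschitz near the segment $[0,le]$.

By the theorems of Rademacher and Fubini, there are translates of this segment, converging to it, along which $\varphi$ is differentiable almost everywhere. The averages of $\varphi'e$ over these translates tend to $g$. So, for each integer $i\geq1$, the averages of $\langle\varphi'e,g-ie\rangle$ tend to $\|g\|^2$. Hence some Jacobian $F_i$ of $\varphi$ near the segment satisfies
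$$\langle F_ie,g\rangle\ge\tfrac12\|g\|^2+i\langle F_ie,e\rangle .$$
The $F_i$ are monotone and uniformly bounded, so any cluster point $F$ is monotone and satisfies (3.1). Carry out Steps 1 and 2 with this $F$ in $H_0$. To obtain (3.7), choose $F_i$ close to $F$, take $s^0-s$ to be the point at which $\varphi'=F_i$, and take $t$ small. ∎

**Corollary 3.4.** *Let $4\le\dim H<\infty$, and let $A^{-1}:H\to H$ be monotone, continuous and piecewise affine with finitely many polyhedral pieces. The following are equivalent.*

*(a) $A^{-1}$ is cocoercive.*

*(b) There are $0<a<b$ such that $(v_k)$ converges for all maximal monotone $B,C$ making (1.1) solvable, all starting points and all stepsize sequences in $[a,b]$.*

*(c) Statement (b) holds with the stepsize sequences restricted to periodic sequences in $\{a,b\}$.*

*Proof.* Moudafi's theorem gives (a)⇒(b), and (b)⇒(c) is clear. Assume (c), and let $F_i$ be the linear parts of $A^{-1}$ on its full-dimensional pieces. They are monotone, and by Theorem 3.3 none of them satisfies (3.1). Thus $\ker(F_i+F_i^*)\subset\ker F_i$. In finite dimension this makes the finitely many $F_i$ cocoercive with a common constant $\tau$.

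For any $s,s'$, the difference $A^{-1}s-A^{-1}s'$ is a convex combination of the vectors $F_i(s-s')$. The convexity of $\|\cdot\|^2$ now gives (a). ∎

It remains to show that the exponents in (1.5) are optimal.

**Theorem 3.5.** *Let $\dim H=\infty$. Let $A^{-1}$ be bounded, linear and satisfy (1.4), and suppose that $A$ is not strictly monotone. Let $0<\gamma<\nu$ and $0<\varepsilon\le\frac12\min(\gamma,\nu-\gamma)$. For each of the two properties below, there are linear maximal monotone $B,C$, a starting point, and stepsizes in $[\gamma-\varepsilon,\gamma+\varepsilon]$ with that property, such that $(v_k)$ is unbounded although $0$ solves (1.1).*

*(i) $\sum_k|\gamma_k-\gamma|^p<\infty$ for every $p>4$.*

*(ii) $\gamma_k=\gamma+\varepsilon\sin(\omega\sqrt k)$ for some $\omega>0$. In particular, $\sum_k|\gamma_{k+1}-\gamma_k|^p<\infty$ for every $p>2$.*

*Proof.* We use Lemma 3.1 with $F=A^{-1}$ and with $R$ separable and infinite-dimensional.

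(i) Consider (3.3) with $\beta_i=2^{-i/2}$, $i\ge1$. We choose inductively the numbers $\lambda_j$, times $0=n_0<n_1<\cdots$, and the stepsizes $\gamma_k$ for $n_{j-1}\le k<n_j$. At stage $j$, set provisionally $\lambda_i=0$ for $i>j$.

For $\lambda_j=0$ and the constant stepsize $\gamma$, Theorem 2.2 gives $\Delta z_k\to0$ along every orbit. By (3.3), $x_k\to0$ and $\Lambda Y_k\to0$, so $X_k\to0$. The spectral radius hypothesis of Lemma 3.2 therefore holds for $a=b=\gamma$. By continuity it holds for $b$ in a small interval around $\gamma$. Let $c$ be the resulting constant, which depends on $j$.

Take $b=\gamma+\epsilon$ and $\lambda_j=c\epsilon^2$. When $\lambda_j=0$, the vector $e_j$ is stationary for all stepsizes. So for small $\epsilon>0$, the orbit from $e_j$ is still within distance $c$ of $e_j$ at time $n_{j-1}$. Append $\lceil\epsilon^{-2}\ln^2\epsilon\rceil$ copies of the list of Lemma 3.2. As $\epsilon\to0$,
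$$n_j=O(\epsilon^{-4}\ln^2\epsilon),\qquad\|z_{n_j}\|\ge c\exp\big(\tfrac c2\ln^2\epsilon\big).$$
Hence every sufficiently small $\epsilon=\epsilon_j\le\min(\varepsilon,1)$ gives
$$\|z_{n_j}\|>jn_j,\qquad n_j\epsilon_j^{4+1/j}\le2^{-j}.\tag{3.8}$$

The first inequality involves only finitely many steps. It therefore persists when $\Lambda$ is changed by a skew operator of norm at most some $\delta_j>0$. At stage $j$ we also require $\lambda_j\le\min(1,\delta_1,\dots,\delta_{j-1})$. Then the final operator $\Lambda$ is bounded and (3.8) holds for it, for every $j$.

The second inequality in (3.8) gives property (i). By the first, the bounded linear maps $z_0\mapsto z_n/n$ have unbounded norms. The uniform boundedness principle gives a point $z_0$ with $\sup_n\|z_n\|/n=\infty$. By Lemma 3.1, $(v_k)$ is unbounded.

(ii) Identify $R$ with $L^2(0,\infty)$. For $r\in H^1(0,\infty)$, put
$$N(xf+ye+r)=(\mu x-r(0))f-r' .$$
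Then $\langle Nz,z\rangle=\mu x^2-xr(0)+\frac12r(0)^2\ge0$. For $g\in L^2$ and $a>0$, the equation $r-ar'=g$ has the solution $r(t)=\int_0^\infty g(t+as)\exp(-s)\,ds$ in $H^1$. So $I+N$ is onto, and $N$ is maximal monotone. Recursion (3.2) becomes
$$\begin{gathered}r_{k+1}-\gamma_kr_{k+1}'=r_k,\qquad\Delta y_k=-\kappa\gamma_k\Delta x_k,\\(m_k+\mu)x_{k+1}-(m_k-\sigma)x_k=r_{k+1}(0).\end{gathered}\tag{3.9}$$

From now on, the constants $K$ do not depend on $\omega\in\,]0,1[$, and the estimates hold for $k$ beyond an index that may depend on $\omega$. Put
$$t_k=\sum_{i<k}\gamma_i,\qquad l_k=\frac1{\sqrt k\ln k},\qquad p_k=l_k\cos(\omega\sqrt k)\quad(k\ge2),\qquad p_0=p_1=0 .$$
Take $x_0=y_0=0$. Let $r_0$ be affine on each $[t_k,t_{k+1}]$, with $r_0(t_k)=(\sigma+\mu)p_k$. It is bounded, and it belongs to $L^2$ because $\sum l_k^2<\infty$.

By the integral formula, $r_k(0)=\mathbb E\,r_0(S_k)$, where $S_k$ is a sum of independent exponential random variables with means $\gamma_0,\dots,\gamma_{k-1}$. The sum $S_k$ has mean $t_k$ and variance at most $Kk$. By Chebyshev's inequality, the event $S_k<t_{\lfloor k/2\rfloor}$ has probability $O(1/k)=o(l_k)$.

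For large $k$ we have $|\Delta p_k|\le\omega l_k/\sqrt k$. So $r_0$ is Lipschitz on $[t_{\lfloor k/2\rfloor},\infty[$ with constant $K\omega l_k/\sqrt k$. Since $\mathbb E|S_k-t_k|\le K\sqrt k$, we obtain
$$|r_k(0)-(\sigma+\mu)p_k|\le K\omega l_k .$$
The last equation of (3.9) can be written as
$$(m_k+\mu)(x_{k+1}-p_{k+1})=(m_k-\sigma)(x_k-p_k-\Delta p_k)+r_{k+1}(0)-(\sigma+\mu)p_{k+1}.$$
Hence $|x_{k+1}-p_{k+1}|\le\rho|x_k-p_k|+K\omega l_k$, with $\rho<1$ independent of $k$ and $\omega$. Since $l_{k+1}/l_k\to1$, it follows that $|x_k-p_k|\le K\omega l_k$ for large $k$. In particular $x_k\to0$.

Summation by parts in (3.9) gives
$$y_{n+1}=-\kappa\gamma_nx_{n+1}+\kappa\sum_{k=1}^n(\gamma_k-\gamma_{k-1})x_k .$$
Here $\gamma_k-\gamma_{k-1}=\frac{\varepsilon\omega}{2\sqrt k}\big(\cos(\omega\sqrt k)+o(1)\big)$. Fix $\omega$ with $K\omega<1/4$. For large $k$,
$$(\gamma_k-\gamma_{k-1})x_k\ge\frac{\varepsilon\omega}{2k\ln k}\Big(\cos^2(\omega\sqrt k)-\frac14\Big)=\frac{\varepsilon\omega}{8}\cdot\frac{1+2\cos(2\omega\sqrt k)}{k\ln k}.$$
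The function $\cos(2\omega\sqrt t)/(t\ln t)$ has an integrable derivative on $[2,\infty[$. Its integral converges, by Dirichlet's test after the substitution $t=s^2$. So the corresponding series converges, whereas $\sum1/(k\ln k)=\infty$. Thus $y_n\to+\infty$, and $(v_k)$ is unbounded by Lemma 3.1. ∎

## 4. Concluding remarks

Take any infinite-dimensional Stokes-type operator from Section 1, and let $\gamma$ and $\varepsilon$ be as in Theorem 3.5. By Theorem 2.2, the stepsizes $\gamma+\varepsilon\sin(\omega k^\beta)$ give weak convergence on every solvable problem when $0<\beta<1/2$. By Theorem 3.5, they can give unbounded iterates when $\beta=1/2$. Arbitrary perturbations of $\gamma$ of size $O(k^{-\beta})$, within the same interval, are harmless when $\beta>1/4$.

Theorem 3.3 has no counterpart in convex minimization. There $A^{-1}$ is the gradient of a convex function, and a Lipschitz gradient is cocoercive by the Baillon–Haddad theorem [4].

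Three questions remain open. Theorem 3.3 does not cover dimensions two and three. Beyond the setting of Corollary 3.4, it shows that strict monotonicity of $A$ is necessary for a free choice of stepsizes, but it does not show that cocoercivity of $A^{-1}$ is. Finally, both examples in Theorem 3.5 use infinitely many dimensions, and we do not know the optimal exponents in (1.5) for a fixed finite dimension.
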